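# Convergence and failure of Newton and Picard methods for the convex splitting scheme of the Ohta–Kawasaki equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convex splitting finite element scheme for the mass-conserved Ohta–Kawasaki equation is uniquely solvable and energy stable for every time step $\Delta t$. We ask whether the iterations that solve it are equally unconditional. Let $\epsilon$ be the interfacial parameter, $\sigma$ the nonlocal coefficient, $\zeta=\Delta t/(1+\sigma\Delta t)$, and $u_*$ the solution of one step. On every mesh and from every initial guess with the correct mass, Newton's method converges if $\sqrt\zeta\,\|u_*\|_\infty^2<40\epsilon/21$. For Picard's method we find a necessary and sufficient condition for global convergence.

Newton's method does need a restriction. Whenever $\zeta/\epsilon^2$ exceeds an absolute constant, there are a nonconvex polygon and an open set of data for which the iteration, started from the previous time level, fails to converge on every sufficiently fine mesh. On any domain, for fixed $\sigma$ and $\Delta t$, suitable data, small $\epsilon$ and fine meshes, it needs at least $c\,\epsilon^{-1/2}/|\log\epsilon|$ steps, even with damping factors in $[0,1]$. Finally, for the mass-lumped scheme on nonobtuse meshes and bounded data, a continuation Newton method reaches accuracy $\eta$ with $O(\log^2(1/\eta))$ linear solves, uniformly in the mesh and all parameters.

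## 1 Introduction

A diblock copolymer melt separates into fine patterns, because its two monomer types repel each other but are chemically bonded. Ohta and Kawasaki [1] modelled this competition by the energy

$$E(u)=\int_\Omega\Big(\frac{\epsilon^2}{2}|\nabla u|^2+\frac14(1-u^2)^2+\frac\sigma2|(-\Delta)^{-1/2}(u-m)|^2\Big)dx .$$

Here $u$ is the order parameter, $m$ is its mean, $\epsilon>0$ and $\sigma\ge0$. The mass-conserving gradient flow is

$$u_t-\Delta w+\sigma(u-m)=0,\qquad w=-\epsilon^2\Delta u+u^3-u, \tag{1.1}$$

with homogeneous Neumann conditions. The case $\sigma=0$ is the Cahn–Hilliard equation.

The convex splitting scheme (CSS) [2, 3] treats $u^3$ implicitly and $-u$ explicitly. Neither its solvability nor its energy stability restricts the time step. To use this freedom, one must be able to solve a nonlinear system at each step, usually by Newton's or Picard's method.

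The linear systems in these iterations have been studied by Farrell and Pearson [4] for the $\theta$-method and by Zhang, Li and Jiang [5] for the CSS. The paper [5] also raises the question of convergence of the nonlinear iterations. Its theorem on Newton's method is local: the initial error must be small in $W^{1,\infty}$, under a condition involving $|\log h|$. Picard's method is examined there numerically.

Global convergence is known for other solvers of related time-step problems. Examples are Schur–Newton methods with line search [6], preconditioned steepest descent [7] and ADMM [8]. The rate bounds in [7, 8] are independent of the mesh but depend on the model parameters. Global results also exist for regularized Newton methods on convex quartics [9] and for damped Picard (Kačanov) iterations [10]. On the negative side, Newton's method can cycle for nonmonotone polynomial equations [11] and for complementarity problems [12]. These results do not decide whether the unmodified iterations converge for the CSS, whose step minimizes a strongly convex quartic.

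We prove the following.

1. On every domain and mesh, Newton's method converges globally if an explicit number $\gamma\le\sqrt\zeta\|u_*\|_\infty^2/(2\epsilon)$ is less than $20/21$. Picard's method converges globally if and only if $\gamma\le1$.
2. Newton's method is not unconditionally convergent. For all parameters with $\zeta/\epsilon^2$ large enough, it fails on a suitable nonconvex polygon, for an open set of data and all sufficiently fine meshes. The proof also gives a strongly convex quartic in four variables whose Newton map has an attracting cycle.
3. On every domain, with $\sigma$ and $\Delta t$ fixed, there are smooth data for which damped Newton needs at least $c\,\epsilon^{-1/2}/|\log\epsilon|$ steps when $\epsilon$ is small and the mesh is fine.
4. For the mass-lumped scheme on nonobtuse meshes, a continuation Newton method has an iteration count that depends only on the tolerance and the maximum norm of the data.

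Section 2 recalls the discretization, and Section 3 proves the convergence criteria. Section 4 states the two negative results, which are proved in the appendices. Section 5 analyzes the continuation method, and Section 6 lists what remains open.

Throughout, $\Omega\subset\mathbb R^d$, $d\le3$, is a bounded connected Lipschitz polytope. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the $L^2$ product and norm, and $\|\cdot\|_p$ for the $L^p$ norm. Notation introduced inside a proof is local to it.

## 2 Numerical discretization

### 2.1 One step of the CSS

Let $V_h$ be the continuous piecewise linear functions on a simplicial mesh, and let $V_h^0$ be the mean-zero subspace. Statements for small $h$ refer to a fixed shape-regular family of meshes.

Denote the previous time level by $g\in V_h$ and its mean by $m$. Put

$$\theta=\frac1{1+\sigma\Delta t},\qquad \zeta=\theta\Delta t,\qquad b=m+\theta(g-m).$$

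The CSS for (1.1) seeks $u,w\in V_h$ such that, for all $v\in V_h$,

$$(u,v)+\zeta(\nabla w,\nabla v)=(b,v),\qquad (w,v)=\epsilon^2(\nabla u,\nabla v)+(u^3-g,v). \tag{2.1}$$

Define $K:V_h^0\to V_h^0$ by $(\nabla Kv,\nabla z)=(v,z)$ for all $z\in V_h$. Set

$$\|v\|_{-1}^2=(Kv,v),\qquad H(v,z)=\epsilon^2(\nabla v,\nabla z)+\zeta^{-1}(Kv,z),\qquad \|v\|_H^2=H(v,v).$$

Since $\|v\|^2\le\|v\|_{-1}\|\nabla v\|$, we have

$$\|v\|_H^2\ge\nu\|v\|^2\quad\text{on }V_h^0,\qquad \nu=2\epsilon/\sqrt\zeta. \tag{2.2}$$

Eliminating $w$ shows that the solution $u_*$ of (2.1) is the unique minimizer on $m+V_h^0$ of

$$J(u)=Q(u)+\tfrac14\|u\|_4^4,\qquad Q(u)=\tfrac{\epsilon^2}2\|\nabla u\|^2+\tfrac1{2\zeta}\|u-b\|_{-1}^2-(g,u).$$

### 2.2 The two iterations

As in [5], Newton's method $u_{k+1}=N(u_k)$ and Picard's method $u_{k+1}=P(u_k)$ determine $u_{k+1}\in m+V_h^0$ from

$$Q'(u_{k+1})v+(3u_k^2u_{k+1}-2u_k^3,v)=0\qquad\forall v\in V_h^0, \tag{2.3}$$

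$$Q'(u_{k+1})v+(u_k^2u_{k+1},v)=0\qquad\forall v\in V_h^0, \tag{2.4}$$

respectively. Both linear problems are coercive. The standard initial guess is $u_0=g$.

The same definitions make sense with $H^1(\Omega)$ in place of $V_h$. We use the following standard consequence of Strang's lemma, strong convexity and the embedding $H^1\subset L^4$.

**(G)** Fix the parameters. If $h\to0$, and if the data $g_h$ and the arguments $u_h$ converge in $L^4$, then $N(u_h)$ and the discrete solutions converge in $H^1$ to their continuous counterparts.

## 3 Convergence analysis

Both criteria are expressed through the number

$$\gamma=\max_{0\ne v\in V_h^0}\frac{\|u_*v\|^2}{\|v\|_H^2}\le\frac{\sqrt\zeta}{2\epsilon}\|u_*\|_\infty^2, \tag{3.1}$$

where the inequality follows from (2.2).

### 3.1 Newton's method

**Theorem 3.1.** *Suppose that $\gamma<20/21$. For every $u_0\in m+V_h^0$, the Newton errors $e_k=u_k-u_*$ satisfy*

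$$\|e_{k+1}\|_H^2\le\Big[1-\frac5{54}\Big(1-\frac{21}{20}\gamma\Big)\Big]\|e_k\|_H^2 .$$

*Moreover, $\|e_{k+1}\|_H\le C(\Omega)\epsilon^{-3}(\|u_*\|_4+\|e_k\|_4)\|e_k\|_H^2$.*

*Proof.* Write $a=u_*$, $u=u_k$, $y=e_k$, $x=e_{k+1}$ and $W=2u^2-ua-a^2$. Subtracting the equation for $a$ from (2.3) gives

$$H(x,v)+(3u^2x-Wy,v)=0\qquad\forall v\in V_h^0. \tag{3.2}$$

Introduce the quadratic form

$$q(x,y)=y^2-\tfrac79xy+\tfrac16x^2=\tfrac16\big(x-\tfrac73y\big)^2+\tfrac5{54}y^2 .$$

We claim that, for all real $a,u,x,y$,

$$\tfrac{21}{20}a^2q(x,y)+\tfrac76(3u^2x-Wy)\big(x-\tfrac23y\big)\ge0. \tag{3.3}$$

The left side is $c_1x^2+c_2xy+c_3y^2$, where

$$c_1=\tfrac7{40}(20u^2+a^2),\quad c_2=-\tfrac7{60}(40u^2-10ua-3a^2),\quad c_3=\tfrac7{180}(40u^2-20ua+7a^2).$$

Here $c_1,c_3\ge0$ and $4c_1c_3-c_2^2=\frac{49}{720}a^2(10u-a)^2\ge0$. This proves (3.3).

Let $q_H=\frac16\|x-\frac73y\|_H^2+\frac5{54}\|y\|_H^2$. Taking $v=x-\frac23y$ in (3.2) and using (3.3) and (3.1), we obtain

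$$q_H+\|x\|_H^2-\|y\|_H^2=\tfrac76H\big(x,x-\tfrac23y\big)\le\tfrac{21}{20}\int_\Omega a^2q(x,y)\le\tfrac{21}{20}\gamma\,q_H .$$

The first estimate follows because $q_H\ge\frac5{54}\|y\|_H^2$.

For the second, take $v=x$ in (3.2) and note that $Wy=y^2(3a+2y)$. Then apply Hölder's inequality and $\|v\|_4\le C\epsilon^{-1}\|v\|_H$. ∎

### 3.2 Picard's method

**Theorem 3.2.** *Picard's method converges to $u_*$ for every $u_0\in m+V_h^0$ if and only if $\gamma\le1$. If $\gamma>1$, every neighbourhood of $u_*$ in $m+V_h^0$ contains a nonempty open set of initial guesses for which it does not converge.*

*Proof.* Again write $a=u_*$, and define the symmetric functional

$$\Phi(u,v)=Q(u)+Q(v)+\tfrac12\|uv\|^2 .$$

By (2.4), $u_{k+1}$ minimizes $\Phi(\cdot,u_k)$. Hence

$$\Phi(u_{k+1},u_k)\le\Phi(u_k,u_{k-1})-\tfrac12\|u_{k+1}-u_{k-1}\|_H^2 . \tag{3.4}$$

The iterates are therefore bounded, and every accumulation point $u$ satisfies $P(P(u))=u$.

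Let $\gamma\le1$. Put $v=P(u)$, $x=u-a$ and $y=v-a$. Then

$$\|x\|_H^2=(a^3-v^2u,x),\qquad \|y\|_H^2=(a^3-u^2v,y). \tag{3.5}$$

Expanding both sides verifies the identity

$$a^2(x^2+y^2)+(v^2u-a^3)x+(u^2v-a^3)y=\Big(a(u+v)-\frac{uv+3a^2}2\Big)^2+\frac74(uv-a^2)^2 .$$

By (3.5) and $\gamma\le1$, the integral of the left side is nonpositive. Thus $uv=a^2$ and $a(u+v)=2a^2$ everywhere. These relations imply $v^2u=a^3$, so $x=0$ by (3.5). The only accumulation point is $a$.

Now let $\gamma>1$. For $e\in V_h^0$,

$$\Phi(a-e,a+e)-\Phi(a,a)=\|e\|_H^2-\|ae\|^2+\tfrac12\|e\|_4^4 .$$

This is negative on an open set of $e$ whose closure contains $0$. For such $e$ and $u_0=a+e$, we get $\Phi(u_1,u_0)<\Phi(a,a)$. By (3.4) the iterates cannot tend to $a$, which is the only fixed point of $P$. ∎

**Remark 3.3.** For the choice $\Delta t=\epsilon^2$ used in [5], both iterations converge globally whenever $\|u_*\|_\infty\le1.38$.

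## 4 Newton's method with large time steps

### 4.1 Failure of convergence

An arbitrarily small change of any polygon produces a domain on which Newton's method can fail.

**Theorem 4.1.** *Let $\Omega_0\subset\mathbb R^2$ be a Lipschitz polygon and let $\delta>0$. There are a Lipschitz polygon $\Omega_1\supset\Omega_0$ with $\operatorname{diam}(\Omega_1\setminus\Omega_0)<\delta$ and a constant $C_*$ with the following property. Let $\Omega=L\Omega_1$, where*

$$C_*\epsilon\le L\le(\epsilon^2\zeta)^{1/4}/C_* . \tag{4.1}$$

*Then there are a function $g_0$ with $\|g_0\|_\infty\le1/2$ and numbers $c,h_0>0$, depending on the parameters, such that the following holds. For every $h<h_0$ and every datum $g\in V_h$ with $\|g-g_0\|_4<c$, the Newton iterates starting from $u_0=g$ satisfy*

$$\|u_{k+1}-u_k\|\ge c\qquad\text{for all }k\ge1 .$$

*Proof.* See Appendix B. ∎

A length $L$ satisfying (4.1) exists whenever $\zeta\ge C_*^8\epsilon^2$. This holds when $\Delta t/\epsilon^2$ is large and $\sigma\epsilon^2$ is small.

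The theorem rests on a finite-dimensional example. We call a periodic orbit *attracting* if the derivative of its return map has spectral radius less than one.

**Proposition 4.2.** *There are $\beta,M,\mu>0$ such that the Newton map of the convex quartic*

$$F(x,y,z,B)=\mu\sum_{t=x,y,z}\Big(\frac{t^4}4+t\Big)+M\Big(\frac{B^4}4-\beta^3B\Big)+\frac{w^2}2,\qquad w=M(\beta-B)-\mu(x+y+z),$$

*has an attracting periodic orbit that is not a fixed point. The Hessian of $F$ is positive definite along this orbit.*

*Proof.* See Appendix A. ∎

The orbit persists when a small positive definite quadratic is added to $F$. So the polynomial may be taken strongly convex.

The mechanism is as follows. When one of the light variables $x,y,z$ vanishes, the next step throws it far out. It returns by a factor of about $2/3$ per step, and so acts as a delay. The jump of $x$ disturbs $B$, whose reaction moves $y$ to zero and makes it jump. The return of $y$ ends at zero again, and the process repeats with the roles permuted.

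### 4.2 A lower bound on every domain

Consider the damped iteration

$$u_{k+1}=u_k+t_k(N(u_k)-u_k),\qquad 0\le t_k\le1. \tag{4.2}$$

It includes the undamped method and backtracking line search from the unit step.

**Theorem 4.3.** *Fix $\Omega$, $\sigma\ge0$ and $\Delta t>0$. There are a mean-zero $g\in C_c^\infty(\Omega)$ with $|g|\le1/2$ and constants $c,\epsilon_0>0$ with the following property. Let $\epsilon<\epsilon_0$ and $h<h_0(\epsilon)$, and take the mean-zero Ritz projection of $g$ as datum and initial guess. Then, for every choice of the $t_k$ in (4.2),*

$$\|u_k-u_*\|\ge c\qquad\text{for all }k\le c\,\epsilon^{-1/2}/|\log\epsilon| .$$

*Proof.* See Appendix C. ∎

## 5 A continuation Newton method

Both obstructions arise where the weight $3u_k^2$ is small. We therefore put a floor under this weight and lower it gradually. The method combines short-step path following with the proximal point iteration [13].

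In this section we use mass lumping. Let $M_L$ be the lumped mass matrix, $S$ the stiffness matrix and $A=M_L^{-1}S$. We assume that **the off-diagonal entries of $S$ are nonpositive**, as they are on nonobtuse meshes. Products and inequalities of nodal vectors are understood entrywise. The scheme becomes

$$u+\zeta Aw=b,\qquad w=\epsilon^2Au+u^3-g. \tag{5.1}$$

We measure errors by $\|v\|_L^2=v^TM_Lv/|\Omega|$.

For $\rho>0$ let

$$p_\rho(s)=\begin{cases}3\rho^2s,&|s|\le\rho,\\ s^3+2\rho^3\operatorname{sign}s,&|s|>\rho,\end{cases}$$

so that $p_\rho'(s)=3\max(s^2,\rho^2)$. For a given vector $c$, consider

$$u+\zeta Aw=b,\qquad w=\epsilon^2Au+p_\rho(u)+\nu(u-c)-g. \tag{5.2}$$

**Algorithm.** Let $R=\max(1,\|g\|_\infty)$, $0<\eta<1/2$ and $\alpha=1/400$. Set $c=g$ and repeat the following $\lceil\log_2(200R/\eta)\rceil$ times.

1. Put $\rho_0=2R+2\|c\|_\infty$ and $\rho_k=(1-\alpha)^k\rho_0$.
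2. Obtain $(u_0,w_0)$ by solving (5.2) with $3\rho_0^2u$ in place of $p_\rho(u)$.
3. Obtain $(u_{k+1},w_{k+1})$ from $(u_k,w_k)$ by one Newton step for (5.2) with $\rho=\rho_k$. At the first $k$ with $\rho_k\le\eta/50$, stop and set $c=u_k$.

Each linear system has the same block form as a Newton system for (5.1). Only the diagonal weight changes.

**Theorem 5.1.** *Under the assumptions of this section, for all $\epsilon,\Delta t>0$ and $\sigma\ge0$, the output $c$ and the solution $u_*$ of (5.1) satisfy $\|c-u_*\|_L\le\eta$. The algorithm solves at most $C\log^2(R/\eta)$ linear systems, where $C$ is an absolute constant.*

We first prove a maximum principle. Principles of this type for noncooperative elliptic systems go back to de Figueiredo and Mitidieri [14]. The vector $\phi$ below is a discrete landscape function in the sense of [15].

**Lemma 5.2.** *Let $V\ge\nu$ be diagonal, $G=(\epsilon^2A+V)^{-1}$ and $\phi=G\mathbf 1$. Then $G\ge0$ entrywise and $0<\phi\le1/\min V$. Moreover:*

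*(i) if $(\zeta A+G)\omega=s$ and $|s|\le t\phi$, then $\|\omega\|_\infty\le t$;*

*(ii) $G(V\phi^2)\le2\|\phi\|_\infty\phi$.*

*Proof.* The first assertions are the usual properties of M-matrices.

Since $(\zeta A+G)\mathbf 1=\phi$, part (i) follows once we show that $s\ge0$ implies $\omega\ge0$. Put $a=\nu/2$ and $z=\omega-aG\omega$. Using $a^2=\epsilon^2/\zeta$, we find

$$\zeta A\omega+a^{-1}(\omega-z)=s,\qquad \epsilon^2Az+az+(V-\nu)(z-\omega)=a^2s .$$

Suppose that the smallest of all entries of $\omega$ and $z$ is negative. If it is an entry of $z$, the second equation fails at that node. Otherwise the first equation fails at a node where $\omega$ is smallest. Hence $\omega\ge0$.

For (ii), the sign condition on $S$ gives $A(\phi^2)\le2\phi A\phi$. Thus $(\epsilon^2A+V)\phi^2\le2\phi-V\phi^2$. Applying $G$ gives $G(V\phi^2)\le2G\phi\le2\|\phi\|_\infty\phi$. ∎

*Proof of Theorem 5.1.* Consider one repetition, and put $\kappa=1/25$. At step $k$ write

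$$u=u_k,\qquad\rho=\rho_k,\qquad\Lambda=\max(|u|,\rho),\qquad V=\nu+3\Lambda^2 .$$

Let $r=\epsilon^2Au+p_\rho(u)+\nu(u-c)-g-w_k$ be the residual. The first equation of (5.2) always holds exactly. We prove by induction that

$$G|r|\le\kappa\rho^3\phi. \tag{5.3}$$

In the initial solve the weight is the constant $V_0=\nu+3\rho_0^2$. With $f=g+\nu c$, we have $(\zeta A+G)w_0=b-Gf$ and $u_0=G(w_0+f)$. Lemma 5.2(i) gives

$$\|u_0\|_\infty\le\|b\|_\infty+2\|f\|_\infty/V_0\le\rho_0 .$$

Hence $r=0$ for $k=0$.

Assume (5.3). The Newton correction $(d,\omega)$ satisfies $(\zeta A+G)\omega=Gr$ and $d=G(\omega-r)$. Therefore

$$\|\omega\|_\infty\le\kappa\rho^3,\qquad |d|\le2\kappa\rho^3\phi\le\tfrac23\kappa\rho. \tag{5.4}$$

Let a superscript $+$ denote quantities at step $k+1$. Since $|p_\rho''(s)|\le6|s|$ and $|\partial_\rho p_\rho|\le6\rho^2$,

$$|r^+|\le4\Lambda d^2+6\alpha\rho^3,\qquad |V^+-V|\le9\Lambda|d|+6\alpha\rho^2 .$$

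By Lemma 5.2(ii) and $\Lambda\le V/(3\rho)$, we have $G(\Lambda\phi^2)\le2\phi/(9\rho^3)$. Combining this with (5.4) gives

$$G|r^+|\le\big(\tfrac{32}9\kappa^2+6\alpha\big)\rho^3\phi,\qquad G(|V^+-V|\phi)\le\tau\phi,\quad\tau=4\kappa+2\alpha .$$

Now use $G^+=G-G(V^+-V)G^+$. It shows that $v\ge0$ and $Gv\le t\phi$ imply $G^+v\le t\phi/(1-\tau)$. It then also gives $\phi^+\ge(1-2\tau)\phi/(1-\tau)$. Consequently,

$$G^+|r^+|\le\frac{\frac{32}9\kappa^2+6\alpha}{1-2\tau}\,\rho^3\phi^+\le0.031\rho^3\phi^+\le\kappa\rho_{k+1}^3\phi^+ .$$

This proves (5.3).

By (5.4), the inner iteration, if continued indefinitely, converges. Its residual tends to zero, so its limit $T(c)$ solves (5.2) with $u^3$ in place of $p_\rho(u)$. Summing (5.4) gives

$$\|u_k-T(c)\|_\infty\le11\rho_k,\qquad \|u_k\|_\infty\le12\rho_0 .$$

Inequality (2.2) also holds with lumping. Together with the monotonicity of $u^3$, it yields $\|T(c)-u_*\|_L\le\frac12\|c-u_*\|_L$. In particular,

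$$\|g-u_*\|_L\le2\|g-T(g)\|_L\le98R .$$

After $l$ repetitions the error is thus at most $98R\,2^{-l}+22\eta/50$, which is less than $\eta$ at termination.

Finally, $\rho_0$ starts at $4R$ and grows by at most a factor $25$ per repetition. Repetition $l$ therefore uses $O(l+\log(R/\eta))$ solves. Summing over $l$ completes the proof. ∎

## 6 Conclusion

The unconditional solvability of the CSS does not pass to its two standard nonlinear solvers. Both converge globally when $\sqrt\zeta\|u_*\|_\infty^2<40\epsilon/21$. Picard's method loses global convergence exactly when $\gamma>1$. For large steps Newton's method can fail on an open set of data, and its damped version can need a number of steps that grows like a power of $1/\epsilon$. Continuation avoids both difficulties for the lumped scheme on nonobtuse meshes.

Theorem 4.1 uses thin channels, and we do not know whether Newton's method can fail to converge on a convex domain. Theorem 5.1 remains open for the consistent mass matrix and for general meshes. Its constants have not been optimized, and the algorithm has not been tested numerically.

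## Appendix A. Proof of Proposition 4.2

Put $q=2/3$ and $n_f(t)=qt+f/(3t^2)$, which is the scalar Newton map for $t^3=f$. For the iterates $(x_j,y_j,z_j,B_j)$, set

$$S_j=\mu(x_j+y_j+z_j),\qquad w_j=M(\beta-B_j)-S_j .$$

The Newton equations are

$$3t_j^2t_{j+1}-2t_j^3=w_{j+1}-1\quad(t=x,y,z),\qquad 3B_j^2B_{j+1}-2B_j^3=w_{j+1}+\beta^3. \tag{A.1}$$

The Hessian is positive definite if at most one coordinate vanishes.

If one of $x_j,y_j,z_j$ is zero, then $w_{j+1}=1$ and the other two are multiplied by $q$. The definition of $w_{j+1}$ then determines the remaining coordinate. If none is zero, then

$$S_{j+1}=qS_j+\tfrac\mu3(w_{j+1}-1)(x_j^{-2}+y_j^{-2}+z_j^{-2}). \tag{A.2}$$

Let $P$ be a large integer and $\mu=\kappa q^P$. Start from $(0,y_0,z_0,B_0)$ and take two steps. Record $y_2$, replace it by $0$, and take $P-2$ further steps. This defines a rational map

$$\Psi_P(y_0,z_0,B_0,M,\kappa)=(y_2,\,y_P,\,z_P,\,x_P,\,B_P).$$

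We shall solve

$$\Psi_P(y_0,z_0,B_0,M,\kappa)=(0,\,0,\,y_0,\,z_0,\,B_0). \tag{A.3}$$

**Step 1: return from infinity.** The point $\infty$ is a repelling fixed point of $n_{-1}$, with multiplier $1/q$. By the Koenigs–Poincaré linearization theorem [16, §8], the functions $n_{-1}^{\,i}(q^{-i}s)$ converge locally uniformly on $\mathbb C\setminus\{0\}$, in the spherical metric, to a meromorphic function $\tau$. It satisfies

$$\tau(qs)=n_{-1}(\tau(s)),\qquad \tau(s)=s+O(s^{-2})\quad(s\to\infty).$$

For real $t\ne0$ we have $n_{-1}(t)<qt$. Hence $-\infty<\tau(s)\le s$ for $s<0$.

The map $n_{-1}:(0,\infty)\to\mathbb R$ is an increasing diffeomorphism, and the successive positive preimages of $0$ tend to infinity. A sufficiently large one is the value of $\tau$ at a large positive point. The functional equation then gives an absolute constant $s_0>0$ with

$$\tau(s_0)=0,\qquad\tau'(s_0)>0,\qquad0<\tau(q^{-i}s_0)<\infty\quad(i\ge1).$$

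**Step 2: the reduced orbit.** Define the reduced iteration for $(B_j,S_j,z_j)$ by keeping $w_1=w_3=1$ and dropping the $\mu$-term in (A.2) at all other steps. With $W_j=w_j+\beta^3$, it satisfies

$$(3+M/B_j^2)W_{j+1}=2W_j+M\beta+\beta^3\qquad(j\ne0,2). \tag{A.4}$$

Put $s_-=S_1$ and $s_+=S_3-qS_2$. These depend only on $B_0$ and $M$, and they are the limits of $\mu x_1$ and $\mu y_3$ as $\mu\to0$. The limit of the recorded value $y_2$ is

$$Y(y_0,B_0,M)=n_{w_2-1}(qy_0).$$

Take $y_0=-1$ and $B_0=\beta$, with $\beta$ small. Then $B_1=\beta+1/(3\beta^2)$, and $Y=0$ is equivalent to $w_2=43/27$. By (A.4), this holds at

$$M=M_*:=\frac{25/9}{\beta-(43/27+\beta^3)/B_1^2}.$$

At this value $\partial w_2/\partial M=(\beta-W_2/B_1^2)/(3+M/B_1^2)>0$, so $\partial Y/\partial M\ne0$.

As $\beta\to0$, we have $M_*\beta\to25/9$ and $B_j\sim q^{j-1}/(3\beta^2)$ for $j=1,2,3$. Therefore

$$s_-=-1-\frac{M_*}{3\beta^2}\sim-\frac{25}{27\beta^3},\qquad s_+=\frac{M_*\beta}3-\frac{M_*(1+\beta^3)}{3B_2^2}-1+qw_2\longrightarrow\frac{80}{81}.$$

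In particular, $S_3=q^2s_-+s_+<0$.

For $j\ge3$, the value $B_{j+1}$ is a scalar Newton step for

$$B^3+MB=\beta^3+M\beta-S_{j+1}.$$

The roots of these equations decrease to $\beta$. By convexity on $(0,\infty)$, each $B_{j+1}$ is at least the corresponding root. So $B_j$ is nonincreasing for $j\ge4$. It follows that $B_j\to\beta$ and $w_j\to0$.

We also need a quantitative bound. For small $\beta$, (A.4) gives $0<W_j\le3$ for $j\ge1$. For $j\ge3$ it then gives $W_{j+1}\le9B_j^2/M\le4\beta B_j^2$. Hence $B_{j+1}\le qB_j+4\beta/3$, and

$$B_j\le q^j\beta^{-2}+4\beta,\qquad w_{j+1}\le8q^{2j}\beta^{-3}+128\beta^3 .$$

Thus $w_{j+1}\le1/2$ for $j\ge j_0$, where $j_0$ is the first index with $q^{j_0}\le\beta^{3/2}/5$.

**Step 3: the variable $z$.** Set

$$\kappa_*=\frac{s_+}{q^3s_0},\qquad z_*=\tau\Big(\frac{s_-}{q\kappa_*}\Big).$$

Then $z_*\le-c\beta^{-3}$ with an absolute constant $c>0$. Fix $\beta$ so small that all the preceding statements hold and $q^{j_0}|z_*|\ge3$.

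Take $z_0=z_*$ in the reduced iteration $z_{j+1}=n_{w_{j+1}-1}(z_j)$. Since $|w_{j+1}-1|\le2$, induction gives

$$|z_j-q^jz_*|\le2,\qquad z_j\le-1\qquad(j\le j_0).$$

For $f<0$, the map $n_f$ sends $(-\infty,0)$ into $(-\infty,f^{1/3}]$. Hence $z_j\le-2^{-1/3}$ for all later $j$, and the sequence is bounded.

Because $w_j\to0$, the accumulation points of $z_j$ form a compact subset of $(-\infty,0)$ which $n_{-1}$ maps onto itself. The iterates of $n_{-1}$ converge to $-1$ uniformly on such sets. Therefore $z_j\to-1$.

**Step 4: the limit $P\to\infty$.** Let $p_*=(-1,z_*,\beta,M_*,\kappa_*)$. We claim that, uniformly on a complex neighbourhood of $p_*$,

$$\Psi_P\longrightarrow\Psi:=\Big(Y,\ \tau\Big(\frac{s_+}{q^3\kappa}\Big),\ -1,\ \tau\Big(\frac{s_-}{q\kappa}\Big),\ \beta\Big). \tag{A.5}$$

The first three steps converge to the reduced ones, and

$$q^{P-3}x_3\to\frac{s_-}{q\kappa},\qquad q^{P-3}y_3\to\frac{s_+}{q^3\kappa}.$$

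Let $s$ be either limit. By Step 1 we may choose the neighbourhood so that $\tau(q^{-i}s)$ is finite for $i\ge0$ and $|\tau(q^{-i}s)|\ge2c_1>0$ for $i\ge1$.

For $j\ge3$, the reduced iteration is an autonomous map of $(B,S,z)$. It is holomorphic near the closure of the orbit of Steps 2 and 3. That orbit tends to the fixed point $(\beta,0,-1)$, where the derivative has eigenvalues $0,q,0$. Near this point the map contracts by $3/4$ in a suitable norm.

As long as $|x_j|,|y_j|\ge c_1$, equation (A.2) shows that the true step for $(B,S,z)$ differs from the reduced step by $O(\mu)$. After shrinking the neighbourhood, we obtain on this range of indices, and at the next index,

$$|B_j-\beta|+|S_j|+|z_j+1|+|w_j|\le C\big((3/4)^j+\mu\big). \tag{A.6}$$

Also, $B_j$ and $z_j$ stay away from zero.

On the same range, $t_{j+1}=qt_j+O(|t_j|^{-2})$ for $t=x,y$. For a sufficiently large fixed $n$, induction gives

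$$q^{P-j}t_j=q^{P-3}t_3+O(q^{3(P-j)})\qquad(3\le j\le P-n).$$

During the last $n$ steps, $w_j\to0$ as $P\to\infty$ by (A.6). Hence, successively for $i=n,\dots,0$,

$$t_{P-i}=n_{-1}^{\,n-i}\big(q^{-n}(s+O(q^{3n}))\big)+o(1).$$

For large $n$, the right side is close to $\tau(q^{-i}s)$. So the condition $|t_j|\ge c_1$ persists for all $j<P$. Letting $P\to\infty$ and then $n\to\infty$ proves (A.5). By Cauchy's estimates, the derivatives converge as well.

**Step 5: closing the orbit.** The point $p_*$ solves (A.3) with $\Psi$ in place of $\Psi_P$. Order the equations as third, fifth, first, second, fourth, and the unknowns as $y_0,B_0,M,\kappa,z_0$. The Jacobian is then triangular with nonzero diagonal, because $\partial Y/\partial M\ne0$ and $\tau'(s_0)\ne0$. Hence (A.3) has a real solution $p_P$ for every large $P$, and $p_P\to p_*$.

At this solution, the replacement of $y_2$ changes nothing. Let $\mathcal N$ be the Newton map and let $\pi(x,y,z,B)=(y,z,x,B)$. Then $(0,y_0,z_0,B_0)$ is a fixed point of $\pi\mathcal N^P$. Since $\mathcal N$ commutes with $\pi$, we have $\mathcal N^{3P}=(\pi\mathcal N^P)^3$, so the orbit is periodic. It is not constant because $x_1\ne0$. At most one coordinate vanishes at each of its points.

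The old coordinates enter (A.1) only through their squares and cubes. Thus $\partial\mathcal N/\partial t=0$ wherever the coordinate $t$ vanishes. It follows that the $x$-column of $D(\pi\mathcal N^P)$ is zero, and that replacing $y_2$ by $0$ does not affect the derivative.

The remaining eigenvalues are therefore those of the derivative of the last three components of $\Psi_P$ with respect to $(y_0,z_0,B_0)$. By (A.5), this matrix tends to one whose only possible nonzero entry is in position $(2,3)$. Its spectral radius tends to zero, so the orbit is attracting for large $P$. ∎

## Appendix B. Proof of Theorem 4.1

**Step 1: a problem with conserved mass.** For large $U$, put

$$(m_i)=(\mu,\mu,\mu,M,3U^2),\qquad (f_i)=(-1,-1,-1,\beta^3,U^3),\qquad\mathcal M=M\beta+3U^3 .$$

Consider $\sum_{i=1}^5m_i(\xi_i^4/4-f_i\xi_i)$ on the hyperplane $\sum m_i\xi_i=\mathcal M$. In the coordinates $\xi=(x,y,z,B,U+w/(3U^2))$, it equals

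$$F+\frac{w^3}{9U^3}+\frac{w^4}{108U^6}+\text{const}.$$

By Proposition 4.2 and the implicit function theorem, its Newton map $\mathcal N$ has an attracting cycle for all large $U$.

The cycle has a compact neighbourhood $\mathcal K$ in the hyperplane such that $\mathcal N(\mathcal K)\subset\operatorname{int}\mathcal K$. We may choose it so that, for $\xi\in\mathcal K$ and $p\in\mathbb R^5$,

$$|\mathcal N(\xi)-\xi|\ge c_0>0,\qquad |p|^2\le C\Big(\sum m_i\xi_i^2p_i^2+\big(\textstyle\sum m_ip_i\big)^2\Big). \tag{B.1}$$

**Step 2: the domain.** Let $D_5$ be $\Omega_0$ dilated to area $3U^2$. Along the outward normal at the midpoint of one edge, place squares $D_1,\dots,D_4$ of areas $m_1,\dots,m_4$. Join these five rooms in a row by straight channels of length $1$ and small width $r$. Call the resulting polygon $D$.

Fix $U$ so large that the appendage fits outside $D_5$ and has diameter less than $\delta$ after the dilation is undone. Undoing the dilation gives $\Omega_1$. It suffices to prove the theorem for $\Omega=LD$, since the fixed dilation factor can be absorbed into $C_*$. Below, constants $C$ do not depend on $r$.

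Let $\Pi v\in\mathbb R^5$ be the vector of room averages of $v$. Let $\mathcal E\xi$ equal $\xi_i$ on $D_i$ and be affine along the channels. Define

$$|||v|||=r^{-1/3}\|\nabla v\|+\|v\|_4 .$$

Then

$$r^{-1/3}\|\nabla\mathcal E\xi\|\le Cr^{1/6}|\xi|,\qquad \|v-\mathcal E\Pi v\|_4\le Cr^{-1/4}\|\nabla v\|\le Cr^{1/12}|||v|||. \tag{B.2}$$

The first bound is immediate. In the rooms, the second is the Sobolev–Poincaré inequality. For a channel, extend it by a fixed length into an adjacent room $D_i$, obtaining a strip $T$. Rescaling its width to one gives

$$\|v-(\Pi v)_i\|_{L^4(T)}\le Cr^{-1/4}\big(\|\nabla v\|_{L^2(T)}+\|v-(\Pi v)_i\|_{L^2(T\cap D_i)}\big).$$

Poincaré's inequality on $D_i$ bounds the last term. Applying this to both adjacent rooms proves (B.2).

Now substitute $u(x)=a\bar u(x/L)$ and $g(x)=a\bar g(x/L)$, with $a=r^{1/3}\epsilon/L$. Drop the bars on the iterates. The Newton step $v=N(u)$ on $D$ becomes

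$$r^{-2/3}(\nabla v,\nabla z)+\bar\zeta^{-1}(K(v-\bar b),z)+(3u^2v-2u^3-a^{-2}\bar g,z)=0\qquad\forall z\in V_h^0, \tag{B.3}$$

with $\int v=\int\bar g$. Here $\bar\zeta=r^{2/3}\epsilon^2\zeta/L^4$ and $\|\bar b\|\le\|\bar g\|$.

Once $r$ is fixed, a large $C_*$ in (4.1) makes $a$ as small, and $\bar\zeta$ as large, as we wish. We assume $a\le1$ and $\bar\zeta^{-1}\|z\|_{-1}^2\le r\|z\|^2$ for mean-zero $z$. For small $h$, there is also a linear map $\mathcal E_h:\mathbb R^5\to V_h$ with $|||\mathcal E_h\xi-\mathcal E\xi|||\le r|\xi|$.

**Step 3: an invariant set.** Suppose that the datum satisfies

$$\|\bar g\|\le C,\qquad\Big|\int\bar g-\mathcal M\Big|\le r,\qquad|(a^{-2}\bar g-\mathcal Ef,z)|\le r\|\nabla z\| \tag{B.4}$$

for all mean-zero $z\in H^1(D)$. Define

$$\mathcal T=\{u:\ \|u-\mathcal E\xi\|_4\le\eta\text{ for some }\xi\in\mathcal K\}.$$

Let $u\in\mathcal T$, with associated $\xi$. For mean-zero $z$, Hölder's inequality on the channels gives $|\sum m_i(\Pi z)_i|\le Cr^{3/4}\|z\|_4$. Using (B.1) with $p=\Pi z$, and then (B.2), we get

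$$|||z|||\le C\big(r^{-1/3}\|\nabla z\|+\|uz\|\big)+C(\eta+r^{1/12})|||z||| .$$

For small $\eta$ and $r$, the bilinear form in (B.3) is therefore uniformly coercive in $|||\cdot|||$. It is also uniformly bounded. Comparing $v=N(u)$ with the constant of the same mean gives $|||v|||\le C$. By (B.2),

$$\|v-\mathcal E\Pi v\|_4\le Cr^{1/12},\qquad\sum m_i(\Pi v)_i=\mathcal M+O(r^{3/4}).$$

For $p$ with $\sum m_ip_i=0$, test (B.3) with $\mathcal E_hp$ minus its mean. That mean is $O(r)|p|$. By (B.2) and (B.4),

$$\sum m_i\big(3\xi_i^2(\Pi v)_i-2\xi_i^3-f_i\big)p_i=O(\eta+r^{1/12})|p| .$$

These are the equations for $\mathcal N(\xi)$, up to a small residual. Let $\xi'$ be the projection of $\Pi v$ onto the hyperplane. By (B.1),

$$|\xi'-\mathcal N(\xi)|\le C(\eta+r^{1/12}),\qquad\|v-\mathcal E\xi'\|_4\le Cr^{1/12}.$$

Choose first $\eta$ and then $r$ sufficiently small. Then $\xi'\in\mathcal K$, and

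$$N(\mathcal T)\subset\mathcal T,\qquad|\Pi N(u)-\Pi u|\ge c_0/2\quad(u\in\mathcal T). \tag{B.5}$$

**Step 4: entering the invariant set.** Let $\xi^0$ be a point of the cycle. Put

$$\lambda_1=\frac{\mathcal M}{|D|}+a^2\Big(\mathcal Ef-\frac1{|D|}\int\mathcal Ef\Big),\qquad\lambda_3=\tfrac12\big(3\lambda_2\mathcal E\xi^0-\mathcal Ef\big),$$

where $\lambda_2\ge1+\|\lambda_1\|_\infty^2$ is a constant independent of $r$ and $a$.

At each point there is a two-point probability distribution with moments $\lambda_1,\lambda_2,\lambda_3$. Indeed, let $k_2\ge1$ and $k_3$ be the required central moments, and let $t_\pm$ be the roots of $t^2-(k_3/k_2)t-k_2=0$. Take the atoms $\lambda_1+t_\pm$, with the weights that give mean $\lambda_1$.

Alternate these two values on finer and finer stripes, in the corresponding proportions, and correct the mean by a constant tending to zero. This gives functions $\bar g_j$ with $\int\bar g_j=\mathcal M$ and $\|\bar g_j\|_\infty\le C$, such that

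$$(\bar g_j)^i\rightharpoonup\lambda_i\quad\text{weakly-}*\text{ in }L^\infty\qquad(i=1,2,3).$$

The convergence $\bar g_j\to\lambda_1$ is strong in $(H^1)^*$. So (B.4) holds with a strict margin for large $j$.

Consider the continuous Newton step with datum and argument both equal to $\bar g_j$. Its results are bounded in $H^1$. By compactness of $H^1\subset L^4$, they converge in $L^4$ to the solution $v$, with $\int v=\mathcal M$, of

$$r^{-2/3}(\nabla v,\nabla z)+\bar\zeta^{-1}(K(v-\bar b_\infty),z)+3\lambda_2(v-\mathcal E\xi^0,z)=0$$

for all mean-zero $z$. Here $\bar b_\infty$ is the weak limit of the corresponding $\bar b_j$. Testing with $v-\mathcal E\xi^0$ minus its mean, and using (B.2), gives $\|v-\mathcal E\xi^0\|_4\le Cr^{1/6}$. We include $Cr^{1/6}<\eta/2$ in the choice of $r$.

Fix a large $j$ and set $g_0(x)=a\bar g_j(x/L)$. For large $C_*$, we have $\|g_0\|_\infty\le1/2$. By (G), if $h$ is small and $g$ is close to $g_0$ in $L^4$, then (B.4) holds and the first iterate lies in $\mathcal T$. The theorem now follows from (B.5). ∎

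## Appendix C. Proof of Theorem 4.3

For fixed $\epsilon$, the assertion concerns finitely many steps, and the $t_k$ range over a compact set. By (G), it suffices to prove it in $H^1(\Omega)$. We have $m=0$ and $b=\theta g$.

**Step 1: the solution extends beyond the support of the datum.** Let $\Sigma_\pm\subset\Omega$ be disjoint closed balls of equal radius. Put $\Sigma=\Sigma_+\cup\Sigma_-$ and

$$\Omega_s=\{x\in\Omega:\operatorname{dist}(x,\Sigma)>s\}.$$

Let $g^0=\pm\frac12$ on $\Sigma_\pm$ and $g^0=0$ elsewhere. Let $a$ minimize $J$ over the mean-zero functions in $L^4$, with $\epsilon=0$ and datum $g^0$. Then $w=a^3-g^0$ belongs to $H^1$, and

$$\zeta(\nabla w,\nabla v)+(a-\theta g^0,v)=0\qquad\forall v\in H^1 .$$

Suppose that $a=0$ outside $\Sigma$. Then $w=0$ there too. Let $\chi$ be a smooth cutoff equal to one near $\Sigma_+$ and to zero near $\Sigma_-$. Testing with $\chi$ gives $\int_{\Sigma_+}(a-\theta/2)=0$. Testing with $\chi w$ and using this identity gives

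$$\zeta\|\nabla(\chi w)\|^2+\int_{\Sigma_+}(a-\theta/2)(a^3-\theta^3/8)=0 .$$

Both terms are nonnegative. Thus $w=0$ and $a=\theta/2$ on $\Sigma_+$. This is impossible, since $\theta^3/8<1/2$. Hence $\|a\|_{L^2(\Omega_s)}>0$ for some $s>0$.

As $\epsilon\to0$ and $g\to g^0$ in $L^2$, the minimizers $u_*$ converge weakly in $L^4$ to $a$. This follows from lower semicontinuity, density of smooth functions and uniqueness of $a$. We can therefore fix a smooth mean-zero $g$ supported in $\Sigma$, with $|g|\le1/2$, such that

$$\|u_*\|_{L^2(\Omega_s)}\ge c_1>0\qquad\text{for all small }\epsilon. \tag{C.1}$$

From now on, constants $C$ are independent of $\epsilon$ and $k$.

**Step 2: a bound on the iterates.** Define the mean-zero function $\ell$ by $H(\ell,z)=(g,z)+\zeta^{-1}(Kb,z)$ for all mean-zero $z$. Since $g\in H^1$, we have $\|\ell\|_H\le C$.

Testing the equation for $v=N(u)$ with $v-\frac23u$ gives

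$$H\big(v-\ell,v-\tfrac23u\big)=-3\big\|u\big(v-\tfrac23u\big)\big\|^2\le0 .$$

So $v$ lies in the $H$-ball having the segment from $\ell$ to $\frac23u$ as a diameter. In particular, $\|v\|_H\le\|\ell\|_H+\frac23\|u\|_H$. Since $\|u_0\|_H\le C$ and $t_k\in[0,1]$, all $u_k$ and $N(u_k)$ are bounded in $\|\cdot\|_H$. Therefore

$$\|u_k\|_6+\|N(u_k)\|_6\le C/\epsilon. \tag{C.2}$$

**Step 3: each step propagates only a short distance.** Let $v=N(u_k)$, and let $w$ be the chemical potential of this linear solve. Put $\delta=\epsilon\sqrt\zeta$ and $Z=\epsilon v+i\sqrt\zeta\,w$. The two linear equations combine into the weak Neumann problem

$$-\delta\Delta Z+iZ=f,\qquad f=i\epsilon b+\sqrt\zeta\,(g-3u_k^2v+2u_k^3).$$

We use exponential weights, as in the Combes–Thomas argument [17]. Let $\psi$ be Lipschitz with $\delta|\nabla\psi|^2\le1/16$, and put $Y=e^\psi Z$. Test with $e^{2\psi}\bar Z$ and add the real and imaginary parts. This gives

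$$\delta\|\nabla Y\|^2+\tfrac{15}{16}\|Y\|^2-\tfrac12\sqrt\delta\,\|\nabla Y\|\,\|Y\|\le\sqrt2\,\|e^\psi f\|\,\|Y\| .$$

Hence $\|Y\|_{H^1}\le C\delta^{-1/2}\|e^\psi f\|$. Since $\epsilon|v|\le|Z|$,

$$\|e^\psi v\|_6\le C\epsilon^{-3/2}\|e^\psi f\|. \tag{C.3}$$

Let $l=32\sqrt\delta\,|\log\epsilon|$. We claim that, for small $\epsilon$,

$$\|u_k\|_{L^6(\Omega_{kl})}\le\epsilon^3\qquad\text{for all }k. \tag{C.4}$$

This holds for $k=0$. Assume it for $k$, and choose

$$\psi=-\frac{\big((k+1)l-\operatorname{dist}(\cdot,\Sigma)\big)_+}{4\sqrt\delta}.$$

On $\Omega_{kl}$ we have $g=b=0$, so (C.2) and (C.4) give $\|f\|_{L^2(\Omega_{kl})}\le C\epsilon^5$. Outside $\Omega_{kl}$ we have $e^\psi\le\epsilon^8$, while $\|f\|\le C\epsilon^{-3}$. Thus $\|e^\psi f\|\le C\epsilon^5$.

Since $\psi=0$ on $\Omega_{(k+1)l}$, estimate (C.3) yields

$$\|v\|_{L^6(\Omega_{(k+1)l})}\le C\epsilon^{7/2}\le\epsilon^3 .$$

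The iterate $u_{k+1}$ is a convex combination of $u_k$ and $v$. This proves (C.4).

Whenever $kl\le s$, estimates (C.1) and (C.4) give $\|u_k-u_*\|\ge c_1/2$. Since $l=32\zeta^{1/4}\epsilon^{1/2}|\log\epsilon|$, the theorem follows. ∎
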